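# Privacy and Adversarial Robustness Conflict Even for Improper Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning large-margin halfspaces in $\mathbb R^d$ when the learner must be differentially private and its predictor must be adversarially robust. Either requirement alone can be met with a sample size independent of $d$. Under approximate privacy, meeting both was known to require dependence on $d$ only for learners that output a halfspace. We show that it does for all learners, and we determine the optimal rate. For margin $\gamma$, Euclidean perturbations of radius $r\le0.9\gamma$, error $\alpha$ and $(\varepsilon,\delta)$-privacy, the sample complexity is
$$\Theta\!\left(\frac{\min\{r^2d,\ r\sqrt{d\log(1/\delta)}\}}{\alpha\varepsilon\gamma^2}\right),$$
provided that $r^2d\ge\log(1/\alpha)$ and $\delta$ is polynomially small. The upper bounds extend to arbitrary perturbation sets accessed through an attack oracle. The lower bound implies that no norm admits a dimension-free guarantee.

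## 1 Introduction

A predictor trained on sensitive data and then released faces two adversaries. One inspects it to learn about the training examples. The other perturbs test examples to make it err. We ask how many samples it takes to defend against both when the data lie in the unit ball of $\mathbb R^d$ and are separated by a halfspace with margin $\gamma$.

Each defense is cheap on its own. For constant error, $O(1/\gamma^2)$ samples give a halfspace robust to Euclidean perturbations of radius $0.9\gamma$ (Bartlett and Mendelson, 2002). Likewise, $\tilde O(1/(\varepsilon\gamma^2))$ samples give a private, non-robust halfspace (Nguyen, Ullman and Zakynthinou, 2020).

Ghazi, Kumar, Manurangsi and Nguyen (2021) studied the combination. Under pure privacy they showed that $\Omega(d/\varepsilon)$ samples are necessary. Under approximate privacy they gave an algorithm using $\tilde O(\sqrt d/(\varepsilon\gamma))$ samples, and proved a lower bound of $\Omega(\sqrt d/\gamma)$ for *proper* learners, which must output a halfspace. For general learners their lower bound is $\Omega(1/(\varepsilon\gamma^2))$. This leaves open whether robustness has any cost under approximate privacy.

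Improper learning is known to remove barriers in both areas. Some VC classes have no proper robust learner (Montasser, Hanneke and Srebro, 2019), yet all are improperly robustly learnable at the ordinary PAC rate (Montasser, 2026; Hanneke and Shaeiri, 2026). Under pure privacy, point functions can be learned with a sample size independent of the domain only by improper learners (Beimel et al., 2014). Moreover, a lower bound for proper learners says nothing about training a neural network or an ensemble.

> **Main Question:** Can an approximately private learner, free to output any predictor, be robust with a sample size independent of the dimension? If not, how many samples does a given radius of robustness cost?

**A lower bound for all learners.** In Section 3 we answer the first question negatively. At radius $0.9\gamma$, every learner needs $\Omega(\sqrt d/(\alpha\varepsilon\gamma))$ samples. More generally, the cost of radius $r$ is governed by $r\sqrt d$. A private learner whose sample size does not grow with $d$ can only guarantee a radius of order $1/\sqrt d$.

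**Matching algorithms.** In Section 4 we match the lower bound, up to a universal constant, in all of $d,\gamma,r,\alpha,\varepsilon,\delta$. Our learners are proper, so improper learning gains nothing here. They apply to any perturbation set, access it only through an attack oracle, and pay for its Gaussian width rather than the dimension.

**Other norms.** In Section 5 we show that every $\ell_p$ norm with $p<\infty$ requires at least $\sqrt d$ samples in order of magnitude. Every norm requires $\Omega(\log d)$ samples, and $\ell_\infty$ attains this minimum.

| Privacy | Radius | Sample complexity | Learners | Source |
|---|---|---|---|---|
| Pure | $0.9\gamma$ | $\Theta(d/\varepsilon)$ | all | Ghazi et al. |
| Approximate | $0.9\gamma$ | $\tilde O(\sqrt d/(\varepsilon\gamma))$ | proper | Ghazi et al. |
| Approximate | $0.9\gamma$ | $\Omega(\sqrt d/\gamma)$ | proper only | Ghazi et al. |
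| Approximate | any | $\Omega(1/(\varepsilon\gamma^2))$ | all | Ghazi et al. |
| Pure | $r\le0.9\gamma$ | $\Theta(r^2d/(\alpha\varepsilon\gamma^2))$ | all | Corollary 6 |
| Approximate | $r\le0.9\gamma$ | $\Theta(\min\{r^2d,r\sqrt{d\log(1/\delta)}\}/(\alpha\varepsilon\gamma^2))$ | all | Corollary 6 |

*Table 1: Bounds for $d\ge1/\gamma^2$. The earlier bounds are for constant $\alpha$. The new ones assume $r^2d\ge\ln(1/\alpha)$ and the conditions of Corollary 6.*

**Related Work.** The closest work is that of Ghazi et al. (2021). Their proper lower bound treats the output weight vector as an estimate of a mean and applies fingerprinting bounds (Bun, Ullman and Vadhan, 2014; Dwork et al., 2015). An arbitrary predictor has no weight vector, and fitting a halfspace to it would require further access to the private data.

Our proof is also a fingerprinting argument, in the integration-by-parts form developed by Dwork et al. (2015) and Cai, Wang and Zhang (2023). The new step is to replace the estimate with a vector field, obtained from the predictor through a classical Gaussian covariance identity. We repeat data points to get the dependence on $\varepsilon$ and $\delta$, following Steinke and Ullman (2016). Resampling a dataset and padding it with a dummy example are also standard devices (e.g., Bun et al., 2015). Symmetric Gaussian mixtures were used as hard instances for non-private robust learning by Schmidt et al. (2018).

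Our main algorithm feeds the answers of an attack oracle to an online learner, as Montasser, Hanneke and Srebro (2020, 2021) did without privacy. Noisy batch Perceptrons appear in Blum et al. (2005) and Ghazi et al. (2021). The latter analysis pays for the Euclidean norm of the noise, whereas ours pays for its effect on each perturbation set. Dimension-free private margin bounds without robustness are due to Nguyen et al. (2020) and Bassily, Mohri and Suresh (2022).

## 2 Preliminaries

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, with $d\ge2$. A predictor is any map $h:\mathcal X\to\{\pm1\}$, and $h_w(x)=\operatorname{sign}\langle w,x\rangle$ is a halfspace. A perturbation set $\mathcal U$ assigns a nonempty set $\mathcal U(x)\subseteq\mathcal X$ to each $x$. The robust risk is
$$\mathrm R_{\mathcal U}(h;\mathcal D)=\Pr_{(x,y)\sim\mathcal D}\big[\exists z\in\mathcal U(x):h(z)\ne y\big],$$
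and $\mathrm R_{\mathcal U}(h;S)$ is its empirical version on a sample $S$. We write $\mathcal U_r(x)=\{z\in\mathcal X:\|z-x\|_2\le r\}$.

Throughout, $0<\varepsilon\le1$ and $0<\alpha\le1/10$. We make the usual assumption that robust losses and the functions of a learner's output used below are measurable.

**Definition 1 (Differential Privacy; Dwork et al., 2006).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all samples $S,S'$ differing in one example. Privacy is *pure* if $\delta=0$.

**Definition 2 (Robust Learning with a Margin).** A distribution $\mathcal D$ has margin $\gamma$ if some $w$ with $\|w\|_2\le1$ satisfies $y\langle w,x\rangle\ge\gamma$ almost surely. An algorithm $\mathcal A$ is a $(\gamma,r,\alpha)$-learner with sample size $n$ if, for every such $\mathcal D$, we have $\mathrm R_{\mathcal U_r}(\mathcal A(S);\mathcal D)\le\alpha$ with probability at least $9/10$ over $S\sim\mathcal D^n$ and the coins of $\mathcal A$.

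## 3 Lower Bounds for Arbitrary Learners

In this section the learner may output any predictor and use unlimited computation.

**Theorem 1.** *There is a universal $c>0$ with the following property. Let $32/\sqrt d\le r\le\gamma\le1/16$ and $0\le\delta\le\varepsilon r/100$. Put $\Lambda=\max\{1,\ln(\varepsilon/(\delta\sqrt d))\}$. Every $(\varepsilon,\delta)$-private $(\gamma,r,\alpha)$-learner has sample size*
$$n\ge\frac{c}{\alpha\gamma^2}\min\left\{\frac{r^2d}{\varepsilon},\ \frac{r\sqrt{d\Lambda}}{\varepsilon},\ \frac r\delta\right\}.$$
*When $\delta=0$, the last two terms are infinite.*

The proof is in Appendix B, and we outline it here. Draw a Gaussian vector $\theta$ of length about $\gamma$, and $N$ points $x_i=\theta+\xi_i$ with Gaussian noise of constant length. Label each $x_i$ positive and each $-x_i$ negative. A predictor that is robust on most of these points yields an odd $1$-Lipschitz function $F$ whose average over the $x_i$ is of order $r$.

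If $F$ were linear, the usual fingerprinting argument would show that its gradient correlates with the noise vectors $\xi_i$. For general $F$, we average the gradient along Gaussian interpolations between $\theta$ and an independent copy of it. This gives a vector $v(\theta)$ of length at most one, and exactly the same correlation identity holds for it. Although $v(\theta)$ cannot be computed from the predictor alone, the privacy argument conditions on $\theta$, so this does no harm.

Privacy limits each correlation $\langle v(\theta),\xi_i\rangle$ to about $1/\sqrt d$, unless the learner sees $x_i$ many times. With $N$ of order $r\sqrt d/\gamma^2$, correlations this small cannot account for the value of $F$.

For small radii we also record a standard bound that does not involve robustness. Ghazi et al. (2021) prove a version for constant $\alpha$.

**Lemma 2.** *For $\gamma\le1/16$ and any $r\ge0$, every $(\varepsilon,\delta)$-private $(\gamma,r,\alpha)$-learner has $n=\Omega\big(\min\{d,\gamma^{-2}\}/(\alpha(\varepsilon+\delta))\big)$.*

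Together, these extend the proper lower bound of Ghazi et al. to all learners, in their regime $\delta=o(1/n)$, and add the dependence on $\alpha$ and $\varepsilon$.

**Corollary 3.** *There is a universal $c'>0$ such that, for $\gamma\le1/16$, every $(\varepsilon,\delta)$-private $(\gamma,0.9\gamma,\alpha)$-learner with sample size $n$ and $\delta\le c'/n$ satisfies*
$$n=\Omega\!\left(\frac{\min\{d,\sqrt d/\gamma\}}{\alpha\varepsilon}\right).$$

Randomizing at prediction time does not avoid these bounds. If a released randomized predictor has $\mathbb E\sup_{z\in\mathcal U_r(x)}\Pr[h(z)\ne y]\le\alpha/2$, then predicting its more likely label has robust risk at most $\alpha$.

## 4 Private Learning with an Attack Oracle

We now turn to algorithms, and allow an arbitrary perturbation set that is not given to the learner. We use the following form of access.

**Definition 3 (Perfect Attack Oracle; Montasser, Hanneke and Srebro, 2021).** On a query $(h,(x,y))$, the oracle $\mathsf O_{\mathcal U}$ returns some $z\in\mathcal U(x)$ with $h(z)\ne y$, or reports that there is none. Its answer depends only on the current query.

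The oracle is a subroutine of the learner. Only the final predictor is released.

**Definition 4 (Separability and Width).** A distribution is $(\mathcal U,\mu)$-separable if some $w^*$ with $\|w^*\|_2\le1$ almost surely satisfies $y\langle w^*,z\rangle\ge\mu$ for all $z\in\mathcal U(x)$. The Gaussian width of $\mathcal U$ is
$$\omega(\mathcal U)=\sup_x\ \mathbb E_{g\sim\mathcal N(0,I)}\sup_{z\in\mathcal U(x)}\langle g,z\rangle.$$

For Euclidean balls, $\omega(\mathcal U_r)\le r\sqrt d$, and a distribution with margin $\gamma$ is $(\mathcal U_r,\gamma-r)$-separable.

Our learners are given $\mu\in(0,1]$ and an upper bound $\omega\ge\omega(\mathcal U)$. We write $\bar\omega=\omega+\sqrt{\ln(1/\alpha)}$. A learner *succeeds* if, on every $(\mathcal U,\mu)$-separable distribution, its output has robust risk at most $\alpha$ with probability at least $9/10$. The proofs for this section are in Appendix C.

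### 4.1 Approximate privacy

> **Algorithm 1: Noisy Perceptron with an Attack Oracle**
>
> **Input:** examples $(x_i,y_i)_{i=1}^n$, oracle $\mathsf O_{\mathcal U}$, number of rounds $T$, noise level $\sigma$.
> 1. Set $w_1=0$.
> 2. For $t=1,\dots,T$:
>    - Query $\mathsf O_{\mathcal U}$ on $(h_{w_t},(x_i,y_i))$ for every $i$. Let $M_t$ be the set of indices for which it returns a perturbation $z_{t,i}$.
>    - Set $g_t=\sum_{i\in M_t}y_iz_{t,i}$ and $w_{t+1}=w_t+g_t+\zeta_t$, with fresh noise $\zeta_t\sim\mathcal N(0,\sigma^2I)$.
>
> **Output:** $h_{w_t}$ for a uniformly random $t\in\{1,\dots,T\}$.

**Theorem 4.** *For $0<\delta\le\alpha/20$ and suitable $T$ and $\sigma$, Algorithm 1 is $(\varepsilon,\delta)$-private and succeeds for every $\mathcal U$ of width at most $\omega$, with:*

1. *Sample complexity $n=O\big(\bar\omega\sqrt{\ln(1/\delta)}/(\alpha\varepsilon\mu^2)\big)$.*
2. *Oracle complexity $nT=O\big(n/(\alpha\mu^2)\big)$.*

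The norm of $w_t$ may be dominated by noise, so we apply the Perceptron argument to the sum of the updates $g_t$ alone. The accumulated noise then enters only through its inner products with the returned perturbations. The oracle may choose these adversarially, but they lie in the sets $\mathcal U(x_i)$, which are independent of the noise.

### 4.2 Pure privacy and the optimal rate

For pure privacy we use the exponential mechanism (McSherry and Talwar, 2007) with a Gaussian base measure. The analysis uses the shifted-Gaussian argument from PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002).

**Theorem 5.** *There is a proper $(\varepsilon,0)$-private learner that accesses $\mathcal U$ only through $\mathsf O_{\mathcal U}$ and succeeds for every $\mathcal U$ of width at most $\omega$, with $n=O\big(\bar\omega^2/(\alpha\varepsilon\mu^2)\big)$.*

For Euclidean balls, the better of the two algorithms matches Theorem 1.

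**Corollary 6 (Optimal Rate).** *Let $\gamma\le1/16$, $d\ge1/\gamma^2$, $0\le r\le0.9\gamma$ and $0\le\delta\le\min\{\alpha/20,\varepsilon^2/d\}$. Let $n^*$ be the least sample size of an $(\varepsilon,\delta)$-private $(\gamma,r,\alpha)$-learner, and put*
$$B=\frac{(1+r\sqrt d)\,\min\{1+r\sqrt d,\ \sqrt{\ln(1/\delta)}\}}{\alpha\varepsilon\gamma^2}.$$
*Then $n^*=\Omega(B)$ and $n^*=O(B\ln(1/\alpha))$. If $r^2d\ge\ln(1/\alpha)$, then $n^*=\Theta(B)$. All constants are universal, and the upper bounds are attained by proper learners.*

For constant $\alpha$ there are thus three regimes. Robustness costs only a constant factor up to radius $1/\sqrt d$. The cost then grows quadratically in $r$ up to radius $\sqrt{\ln(1/\delta)/d}$, and in this range approximate privacy is no cheaper than pure privacy. Beyond that, the cost grows linearly in $r$.

### 4.3 Gaps and Open Questions

A factor of at most $\ln(1/\alpha)$ remains at the smallest radii. We do not know the optimal rate when $\delta$ exceeds $\varepsilon/\sqrt d$. The learner of Theorem 5 may make exponentially many oracle calls, and it would be useful to obtain its guarantee efficiently.

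## 5 Perturbations in Other Norms

Definition 2 makes sense for any norm on $\mathbb R^d$. The instance space is its unit ball, perturbations are measured in that norm, and the margin is witnessed by a linear functional of dual norm at most one.

> **Question:** Is there a norm in which private robust learning is dimension-free?

**Theorem 7.** *There is a universal $\gamma_0>0$ with the following property. Fix $\gamma\le\gamma_0$, $0<r\le0.9\gamma$, $\alpha$ and $\varepsilon$, and let $d\to\infty$ with $\delta\le\varepsilon/d$. The least sample size of an $(\varepsilon,\delta)$-private $(\gamma,r,\alpha)$-learner is:*

1. *$\Omega(\log d)$ for every norm on $\mathbb R^d$.*
2. *$\Omega(\sqrt{d\log d})$ for the $\ell_p$ norm, for every fixed $1\le p<\infty$.*
3. *$\Theta(\log d)$ for the $\ell_\infty$ norm.*

*The constants may depend on the fixed parameters.*

The lower bounds embed the Euclidean problem into the given norm (Appendix D). For $p>2$ our embedding is nonlinear, so even a proper $\ell_p$ learner becomes an improper Euclidean learner. The argument therefore needs Theorem 1 in its full generality.

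## 6 Discussion

The conflict between privacy and robustness for large-margin data persists whatever form the predictor takes. It concerns distributions that a halfspace separates perfectly, and no choice of architecture or post-processing avoids it.

Gaussian width gives an upper bound for every perturbation set and the exact rate for Euclidean balls. We do not claim that it gives the exact rate for every set, and finding the right parameter for a general $\mathcal U$ is open. So are the precise dependence on $\gamma$ and $r$ in $\ell_p$, and the optimal rates in the agnostic setting.

## Appendix A: Auxiliary Lemmas

**Lemma 8 (Gaussian Concentration; see Boucheron et al., 2013).** *Let $g\sim\mathcal N(0,I_k)$, let $\varphi$ be $1$-Lipschitz, and let $t\ge0$. Then*
$$\Pr[\varphi(g)\ge\mathbb E\varphi(g)+t]\le e^{-t^2/2}.$$
*Integrating gives $\mathbb E(\varphi(g)-\mathbb E\varphi(g)-t)_+\le2e^{-t^2/2}$. Also, $\Pr[\|g\|_2>2\sqrt k]\le e^{-k/2}$ and $\Pr[\|g\|_2^2<k/2]\le e^{-k/16}$.*

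**Lemma 9 (Covariance Identity; see Bobkov, Götze and Houdré, 2001).** *Let $\theta,\theta'$ be independent $\mathcal N(0,\tau^2I)$ vectors, and let $f,\Psi$ be smooth with bounded gradients. Then*
$$\operatorname{Cov}(f(\theta),\Psi(\theta))=\tau^2\int_0^1\mathbb E\big\langle\nabla f(\theta),\nabla\Psi(t\theta+\sqrt{1-t^2}\,\theta')\big\rangle\,dt.$$

**Lemma 10 (Standard Consequences of Privacy).** *Let $\mathcal A$ be $(\varepsilon,\delta)$-private.*

1. *If $S,S'$ differ in at most $K$ examples and $0\le q\le b$, then $\mathbb Eq(\mathcal A(S))\le e^{\varepsilon K}\big(\mathbb Eq(\mathcal A(S'))+b\delta/\varepsilon\big)$.*
2. *If $S\sim\mathcal D^n$, then $\mathbb E\,\mathrm R_{\mathcal U}(\mathcal A(S);\mathcal D)\le e^\varepsilon\,\mathbb E\,\mathrm R_{\mathcal U}(\mathcal A(S);S)+\delta$.*

**Proof.** Applying Definition 1 $K$ times gives the factor $e^{\varepsilon K}$ and the additive term $\delta\sum_{j<K}e^{\varepsilon j}\le\delta e^{\varepsilon K}/\varepsilon$. Integrating over the level sets of $q$ proves part 1.

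For part 2, let $S^{(i)}$ be $S$ with its $i$th example redrawn. The left side equals the expected robust loss of $\mathcal A(S^{(i)})$ on the $i$th example of $S$. Apply Definition 1 and average over $i$. ∎

**Lemma 11 (Gaussian Mechanism; Bun and Steinke, 2016).** *Suppose $T$ adaptively chosen vector queries, each of $\ell_2$-sensitivity $\Delta$, are answered with independent $\mathcal N(0,\sigma^2I)$ noise. Put $\chi=T\Delta^2/(2\sigma^2)$. The sequence of answers is $(\chi+2\sqrt{\chi\ln(1/\delta)},\delta)$-private for every $\delta\in(0,1)$.*

## Appendix B: Proofs for Section 3

**Lemma 12 (Fingerprinting for Lipschitz Functions).** *Let $\theta\sim\mathcal N(0,\tau^2I_m)$ and $\xi_1,\dots,\xi_N\sim\mathcal N(0,\sigma^2I_m)$ be independent. Put $x_i=\theta+\xi_i$ and $X=(x_1,\dots,x_N)$. Let $h$ be the output of any randomized algorithm run on $X$. Associate with each possible output a smooth, odd, $1$-Lipschitz function $\Psi_h:\mathbb R^m\to\mathbb R$, and define*
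$$v_h(u)=\int_0^1\mathbb E_{\theta'\sim\mathcal N(0,\tau^2I)}\nabla\Psi_h\big(tu+\sqrt{1-t^2}\,\theta'\big)\,dt.$$
*Then $\|v_h(u)\|_2\le1$ for all $u$, and*
$$\mathbb E\,\Psi_h(\theta)=\frac{\tau^2}{\sigma^2}\sum_{i=1}^N\mathbb E\langle v_h(\theta),\xi_i\rangle.$$

**Proof.** The norm bound holds because $v_h(u)$ is an average of gradients of $\Psi_h$.

Condition on $X$ and $h$. Given $X$, the output $h$ is independent of $\theta$. Hence the conditional law of $\theta$ has a density $f$ with respect to the prior $\pi=\mathcal N(0,\tau^2I)$, where
$$f(u)\propto\exp\Big(-\sum_i\frac{\|x_i-u\|_2^2}{2\sigma^2}\Big),\qquad\nabla f(u)=\frac{f(u)}{\sigma^2}\sum_i(x_i-u).$$
This function is smooth with bounded gradient. Since $\Psi_h$ is odd, $\int\Psi_h\,d\pi=0$. Lemma 9 therefore gives
$$\mathbb E[\Psi_h(\theta)\mid X,h]=\int f\,\Psi_h\,d\pi=\tau^2\int\langle\nabla f,v_h\rangle\,d\pi=\frac{\tau^2}{\sigma^2}\sum_i\mathbb E\big[\langle x_i-\theta,v_h(\theta)\rangle\mid X,h\big].$$
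Now take expectations. All terms are integrable, since $|\Psi_h(\theta)|\le\|\theta\|_2$ and $\|v_h\|_2\le1$. ∎

**Proof of Theorem 1.** Let $\mathcal A$ be the learner and put $s=r\sqrt d\ge32$. We first assume $\delta\le\varepsilon/(3\sqrt d)$, so that $\Lambda=\ln(\varepsilon/(\delta\sqrt d))$. The remaining case is handled at the end.

**Parameters.** Set
$$m=d-1,\quad\sigma=\frac1{4\sqrt m},\quad\tau=\frac{4\gamma}{\sqrt m},\quad\ell=\min\Big\{\Lambda,\frac{s^2}{1024}\Big\},\quad N=\Big\lfloor\frac{s}{2^{12}\gamma^2\sqrt\ell}\Big\rfloor.$$
We have $\ell\ge1$ and $d=s^2/r^2\ge2^{18}$. Since $s/\sqrt\ell\ge32$ and $\gamma^2\le2^{-8}$, the quantity inside the floor is at least $2$. Hence $N\ge s/(2^{13}\gamma^2\sqrt\ell)$. Also, $N\le s^2/(2^{12}\gamma^2)\le d/2^{12}\le m/2$.

Put $\lambda=10\alpha n/N$. We will show that
$$2\varepsilon\lambda>\ell.\tag{1}$$
This suffices, because it gives
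$$n>\frac{\ell N}{20\alpha\varepsilon}\ge\frac{s\min\{\sqrt\Lambda,s/32\}}{20\cdot2^{13}\,\alpha\varepsilon\gamma^2}.$$
Suppose, for contradiction, that $2\varepsilon\lambda\le\ell$.

**The Hard Distribution.** Identify $\mathbb R^m$ with the span of $e_1,\dots,e_{d-1}$, and draw $\theta,\xi_i,x_i$ as in Lemma 12. Let $\bar x_i=x_i/\max\{1,\|x_i\|_2\}$. The distribution $\mathcal D_X$ puts mass $1-10\alpha$ on $(e_d,+1)$, and mass $5\alpha/N$ on each of $(\bar x_i,+1)$ and $(-\bar x_i,-1)$ for $i\le N$.

Generate $S\sim\mathcal D_X^n$ by first choosing, independently of $\theta$ and $X$, which of these $2N+1$ positions each example comes from. Denote these choices by $\mathcal I$. The number $K_i$ of examples that use $x_i$ is determined by $\mathcal I$, and is binomial with mean $\lambda$. Let $h=\mathcal A(S)$.

**Realizability.** Let $P$ be the orthogonal projection of $\mathbb R^m$ onto the complement of $\operatorname{span}(\xi_1,\dots,\xi_N)$. It is independent of $\theta$ and has rank at least $m/2$. By Lemma 8, the event
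$$\|\theta\|_2\le8\gamma\le\tfrac12,\qquad\max_i\|\xi_i\|_2\le\tfrac12,\qquad\|P\theta\|_2\ge2\gamma\tag{2}$$
fails with probability at most $(N+1)e^{-m/2}+e^{-m/32}\le0.01$.

On this event, $\bar x_i=x_i$ and $\langle P\theta,x_i\rangle=\|P\theta\|_2^2$ for all $i$. The unit vector $(P\theta/\|P\theta\|_2+e_d)/\sqrt2$ then has margin at least $\sqrt2\gamma$ on $\mathcal D_X$. Consequently, with probability at least $0.89$, both (2) and $\mathrm R_{\mathcal U_r}(h;\mathcal D_X)\le\alpha$ hold.

**From Robustness to a Lipschitz Function.** For $x\in\mathbb R^m$, define
$$G_h(x)=\min\big\{r,\operatorname{dist}(x,\{z\in\mathcal X:h(z)=-1\})\big\},\qquad F_h(x)=\frac{G_h(x)-G_h(-x)}2,$$
where the distance to the empty set is infinite. The function $F_h$ is odd and $1$-Lipschitz, and $|F_h|\le r/2$. If $x\in\mathcal X$ and $h$ is robustly correct on both $(x,+1)$ and $(-x,-1)$, then $G_h(x)=r$ and $G_h(-x)=0$, so $F_h(x)=r/2$.

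When (2) holds and the robust risk is at most $\alpha$, at most $N/5$ of the $2N$ examples $(\pm x_i,\pm1)$ incur a robust loss. The average of $F_h(x_i)$ is then at least $(4/5-1/5)r/2=0.3r$. Therefore
$$\frac1N\sum_i\mathbb EF_h(x_i)\ge0.89\cdot0.3r-0.11\cdot0.5r\ge\frac r5.\tag{3}$$

**What Privacy Allows.** For each $(h,\theta)$, let $\varphi_{h,\theta}:\mathbb R^m\to\mathbb R$ be a $1$-Lipschitz function with mean zero under $\mathcal N(0,\sigma^2I_m)$. We claim that, for every $i$,
$$\mathbb E\,\varphi_{h,\theta}(\xi_i)\le5\sigma\sqrt\ell.\tag{4}$$

Construct $S'$ from the same choices $\mathcal I$, replacing $\xi_i$ with an independent copy, and let $h'=\mathcal A(S')$. Then $S$ and $S'$ differ in at most $K_i$ examples, and $\xi_i$ is independent of $(h',\theta,\mathcal I)$.

Put $t=\sqrt{2\varepsilon K_i}$. The Lipschitz and mean-zero conditions give $\varphi_{h,\theta}(\xi_i)\le\|\xi_i\|_2+\sigma\sqrt m$ for every $h$. This upper bound has expectation at most $2\sigma\sqrt m$.

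Condition on all randomness except the learner's, and apply Lemma 10(1) to $q(h)=(\varphi_{h,\theta}(\xi_i)-\sigma t)_+$. Averaging with $\mathcal I$ fixed, and then using Lemma 8, gives
$$\begin{aligned}\mathbb E\big[(\varphi_{h,\theta}(\xi_i)-\sigma t)_+\mid\mathcal I\big]&\le e^{\varepsilon K_i}\Big(\mathbb E\big[(\varphi_{h',\theta}(\xi_i)-\sigma t)_+\mid\mathcal I\big]+\frac{2\sigma\sqrt m\,\delta}\varepsilon\Big)\\&\le2\sigma+\frac{2\sigma\sqrt m\,\delta}{\varepsilon}\,e^{\varepsilon K_i}.\end{aligned}$$
By Jensen's inequality, $\mathbb Et\le\sqrt{2\varepsilon\lambda}\le\sqrt\ell$. Since $K_i$ is binomial and $\varepsilon\le1$,
$$\mathbb Ee^{\varepsilon K_i}\le e^{\lambda(e^\varepsilon-1)}\le e^{2\varepsilon\lambda}\le e^\ell.$$
Finally, $\sqrt m\,\delta e^\ell/\varepsilon\le1$ because $\ell\le\Lambda$. Thus $\mathbb E\varphi_{h,\theta}(\xi_i)\le\sigma(\sqrt\ell+4)\le5\sigma\sqrt\ell$, which proves (4).

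**The Contradiction.** Let $\Psi_h(u)=\mathbb E_{\xi\sim\mathcal N(0,\sigma^2I)}F_h(u+\xi)$. This function is smooth, odd and $1$-Lipschitz. By Lemma 12,
$$\frac1N\sum_i\mathbb EF_h(x_i)=\frac1N\sum_i\mathbb E\big[F_h(\theta+\xi_i)-\Psi_h(\theta)\big]+\frac{\tau^2}{\sigma^2}\sum_i\mathbb E\langle v_h(\theta),\xi_i\rangle.$$
Both $\xi\mapsto F_h(\theta+\xi)-\Psi_h(\theta)$ and $\xi\mapsto\langle v_h(\theta),\xi\rangle$ satisfy the hypotheses of (4). Since $\tau^2/\sigma^2=256\gamma^2$, inequality (3) yields
$$\frac r5\le(1+256\gamma^2N)\,\frac{5\sqrt\ell}{4\sqrt m}.$$
Using $\sqrt m\ge0.99\sqrt d$ and the choices of $\ell$ and $N$, we get
$$s\le7\sqrt\ell\,(1+256\gamma^2N)\le\frac{7s}{32}+\frac{7s}{16}<s.$$
This contradiction proves (1).

**Larger $\delta$.** Suppose $\varepsilon/(3\sqrt d)<\delta\le\varepsilon r/100$, and let $d'=\lfloor\varepsilon^2/(9\delta^2)\rfloor<d$. Then $\delta\le\varepsilon/(3\sqrt{d'})$ and $\sqrt{d'}\ge0.33\,\varepsilon/\delta\ge33/r$.

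Padding the examples with zeros and restricting the output predictor turns $\mathcal A$ into a learner in dimension $d'$. The case already proved gives $n=\Omega(r\sqrt{d'}/(\alpha\varepsilon\gamma^2))=\Omega(r/(\alpha\gamma^2\delta))$. ∎

**Proof of Lemma 2.** Let $k=\min\{d,\lfloor\gamma^{-2}\rfloor\}$ and $N=k-1$, and draw $b\in\{\pm1\}^N$ uniformly. Put mass $1-10\alpha$ on $(e_k,+1)$ and mass $10\alpha/N$ on each $(e_i,b_i)$. This distribution has margin $1/\sqrt k\ge\gamma$. The learner therefore misclassifies, in expectation, at most a $1/10+1/10$ fraction of $e_1,\dots,e_N$.

Changing one example moves the output law by at most $e^\varepsilon-1+\delta\le2(\varepsilon+\delta)$ in total variation. Flipping $b_i$ changes $10\alpha n/N$ examples on average, so it moves the output law by at most $t=20\alpha n(\varepsilon+\delta)/N$. Hence $e_i$ is misclassified with probability at least $(1-t)/2$. This forces $t\ge3/5$. ∎

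**Proof of Corollary 3.** For small enough $c'$, Lemma 2 and $n\delta\le c'$ give
$$n=\Omega\big(\min\{d,\gamma^{-2}\}/(\alpha\varepsilon)\big).$$
This proves the claim when $0.9\gamma\sqrt d<32$.

Otherwise, the same bound gives $\delta\le c'/n=O(c'\alpha\varepsilon\gamma^2)$. For small enough $c'$, Theorem 1 therefore applies with $r=0.9\gamma$. Its third term cannot attain the minimum, since that would give $n\delta\ge0.9c/(\alpha\gamma)>c'$. Each of the other two terms is at least $r\sqrt d/\varepsilon$. ∎

## Appendix C: Proofs for Section 4

Put $\beta=\alpha/60$ and $a=\sqrt{2\ln(1/\beta)}$, so that $e^{-a^2/2}=\beta$ and $\omega+a+2=O(\bar\omega)$. For each example $(x,y)$, the function
$$W_{x,y}(g)=\sup_{z\in\mathcal U(x)}\langle-yg,z\rangle$$
is $1$-Lipschitz and positively homogeneous, with standard Gaussian mean at most $\omega$. By Lemma 8, for $g\sim\mathcal N(0,I)$,
$$\Pr[W_{x,y}(g)\ge\omega+a]\le\beta,\qquad\mathbb E(W_{x,y}(g)-\omega-a)_+\le2\beta.\tag{5}$$
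By Markov's inequality, a learner succeeds if its expected robust risk is at most $\alpha/10$.

**Proof of Theorem 4.** Take
$$T=\Big\lceil\frac2{\beta\mu^2}\Big\rceil,\qquad\sigma=\frac{6\sqrt{T\ln(1/\delta)}}\varepsilon,\qquad n=\Big\lceil\frac{24(\omega+a+2)\sqrt{\ln(1/\delta)}}{\beta\varepsilon\mu^2}\Big\rceil.$$

**Privacy.** Given $w_t$, each example contributes to $g_t$ a vector of norm at most one that does not depend on the other examples. Thus $g_t$ has sensitivity $2$. In Lemma 11 we have $\chi=\varepsilon^2/(18\ln(1/\delta))$, and $\chi+2\sqrt{\chi\ln(1/\delta)}\le\varepsilon$.

**Empirical Robust Risk.** Write $w_t=u_t+Z_t$, where $u_t=\sum_{j<t}g_j$ and $Z_t=\sum_{j<t}\zeta_j$. Let $M=\sum_t|M_t|$. The expected empirical robust risk of the output is $\rho=\mathbb EM/(nT)$. Separability gives
$$\|u_{T+1}\|_2\ge\langle w^*,u_{T+1}\rangle\ge\mu M.$$

Put $b=\sigma\sqrt T$ and $E_{t,i}=(W_{x_i,y_i}(Z_t)-b(\omega+a))_+$. The vector $Z_t$ is independent of the sample and is an isotropic Gaussian with standard deviation at most $b$. Hence (5) gives $\mathbb EE_{t,i}\le2b\beta$.

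For $i\in M_t$ we have $y_i\langle w_t,z_{t,i}\rangle\le0$, so
$$y_i\langle u_t,z_{t,i}\rangle\le W_{x_i,y_i}(Z_t)\le b(\omega+a)+E_{t,i}.$$
Also, $\|g_t\|_2^2\le|M_t|^2\le n|M_t|$. Therefore
$$\mu^2M^2\le\|u_{T+1}\|_2^2=\sum_t\big(\|g_t\|_2^2+2\langle u_t,g_t\rangle\big)\le\big(n+2b(\omega+a)\big)M+2\sum_{t,i}E_{t,i}.$$
Take expectations, use $(\mathbb EM)^2\le\mathbb EM^2$, and divide by $n^2T^2$. With $\eta=b/(nT)=6\sqrt{\ln(1/\delta)}/(\varepsilon n)$, this gives
$$\mu^2\rho^2\le\Big(\frac1T+2\eta(\omega+a)\Big)\rho+4\eta\beta.$$
If $\rho>\beta$, dividing by $\rho$ gives $\mu^2\rho\le1/T+2\eta(\omega+a+2)\le\beta\mu^2$, a contradiction. Hence $\rho\le\beta$.

**Robust Generalization.** By Lemma 10(2), the expected robust risk is at most $e\beta+\delta\le\alpha/10$. ∎

**Proof of Theorem 5.** Let $L(w)=n\,\mathrm R_{\mathcal U}(h_w;S)$, which can be evaluated with $n$ oracle calls. Draw $w\sim\pi=\mathcal N(0,I)$ and accept it with probability $e^{-\varepsilon L(w)/2}$. Repeat until a draw is accepted, and output $h_w$.

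The accepted vector has law $\nu\propto e^{-\varepsilon L/2}\pi$. Changing one example changes $L$ by at most one, and so changes the density of $\nu$ by a factor of at most $e^\varepsilon$. This proves privacy.

For any law $Q$, the quantity $\frac\varepsilon2\mathbb E_QL+\mathrm{KL}(Q\|\pi)$ equals $\mathrm{KL}(Q\|\nu)$ plus a term independent of $Q$. It is therefore minimized by $\nu$, which gives
$$\mathbb E_\nu L\le\mathbb E_QL+\frac2\varepsilon\mathrm{KL}(Q\|\pi).\tag{6}$$
Take $Q=\mathcal N(Rw^*,I)$ with $R=(\omega+a)/\mu$, so that $\mathrm{KL}(Q\|\pi)\le R^2/2$. By separability, $h_{Rw^*+g}$ can have a robust loss on a sample point $(x,y)$ only if $W_{x,y}(g)\ge R\mu$. Thus (5) gives $\mathbb E_QL\le\beta n$.

For $n\ge R^2/(\varepsilon\beta)$, inequality (6) bounds the expected empirical robust risk by $2\beta$. Lemma 10(2) then bounds the expected robust risk by $2e\beta\le\alpha/10$. ∎

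**Proof of Corollary 6.** Put $s=r\sqrt d$. For the upper bounds, apply Theorems 4 and 5 with $\mu=\gamma/10$ and $\omega=s$, using only Theorem 5 if $\delta=0$. We always have $\bar\omega\le(1+s)\sqrt{\ln(1/\alpha)}$, and $\bar\omega\le2s$ when $s^2\ge\ln(1/\alpha)$.

If $s<32$, the lower bound follows from Lemma 2, since $\delta\le\varepsilon$. If $s\ge32$, then $d\ge2^{18}$ and $\delta\le\varepsilon^2/d\le\varepsilon r/100$, so Theorem 1 applies. For $\delta=0$ it gives the claim directly. For $\delta>0$, the assumption $\delta\le\varepsilon^2/d$ gives $\Lambda=\ln(\varepsilon/(\delta\sqrt d))\ge\frac12\ln(1/\delta)$. The third term in Theorem 1 is $r/\delta=se^\Lambda/\varepsilon\ge s\sqrt\Lambda/\varepsilon$, so it can be dropped. ∎

## Appendix D: Proofs for Section 5

We use two classical results.

- **Dvoretzky's theorem** (Milman, 1971). Every $d$-dimensional normed space admits a linear map $J$ from $\mathbb R^m$, with $m=\Omega(\log d)$, such that $\|x\|_2/2\le\|Jx\|\le\|x\|_2$ for all $x$.
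- **Kashin's theorem** (1977). For a universal $\kappa\in(0,1/2]$, there is a subspace $E\subseteq\mathbb R^d$ of dimension $\lfloor d/2\rfloor$ on which $\|x\|_1\ge2\kappa\sqrt d\,\|x\|_2$.

**Proof of Theorem 7.** Set $\gamma_0=\kappa/16$.

**A General Reduction.** Suppose that $J$ maps the Euclidean unit ball of dimension $m\le d$ into the unit ball of $\|\cdot\|$, and that, for some fixed $r'\in(0,r]$:

- **(a)** $\|x-x'\|_2\le r'$ implies $\|J(x)-J(x')\|\le r$.
- **(b)** For every $w$ with $\|w\|_2\le1$, some linear functional $\tilde w$ of dual norm at most one satisfies $\tilde w(J(x))=\kappa\langle w,x\rangle$ for all $x$.

Given a private $(\gamma,r,\alpha)$-learner for $\|\cdot\|$, run it on the examples $(J(x),y)$ and return $h\circ J$, where $h$ is its output. This preserves privacy. By (b), Euclidean margin $\gamma/\kappa$ becomes margin $\gamma$. By (a), robustness of $h$ at $J(x)$ implies robustness of $h\circ J$ at $x$ with radius $r'$.

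We thus obtain a Euclidean $(\gamma/\kappa,r',\alpha)$-learner in dimension $m$. For large $m$, Theorem 1 applies, with $\Lambda\ge\frac12\ln d$ and $r'/\delta\ge r'd/\varepsilon$. It gives
$$n=\Omega\big(\min\{m,\sqrt{m\log d}\}\big).\tag{7}$$

**Arbitrary Norms.** Use the map from Dvoretzky's theorem, with $r'=r$. The functional $Jx\mapsto\kappa\langle w,x\rangle$ has norm at most one on the range of $J$, and the Hahn–Banach theorem extends it to the whole space. Then (7) proves part 1.

**The Case $1\le p\le2$.** On Kashin's subspace $E$, let $Jx=d^{1/2-1/p}x$. Since $d^{-1/p}\|x\|_p$ is nondecreasing in $p$,
$$2\kappa\|x\|_2\le\|Jx\|_p\le\|x\|_2.$$
Conditions (a) and (b) follow as above, now with $m=\lfloor d/2\rfloor$.

**The Case $2<p<\infty$.** Let $C=[-d^{-1/2},d^{-1/2}]^d$. Let $P$ be the orthogonal projection onto $E$, and let $B_E$ be the Euclidean unit ball of $E$. The support function of $P(C)$ at $w\in E$ is $\|w\|_1/\sqrt d\ge2\kappa\|w\|_2$. Hence $P(C)\supseteq2\kappa B_E$.

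For $x\in2\kappa B_E$, define
$$\phi(x)=\min\{\|u\|_2^2:u\in C,\ Pu=x\}.$$
This function is convex with values in $[0,1]$, so it is $(1/\kappa)$-Lipschitz on $\kappa B_E$. For $x\in B_E$, let $u(x)$ be the unique minimizer defining $\phi(\kappa x)$. The midpoint of $u(x)$ and $u(x')$ is feasible for $\kappa(x+x')/2$. The parallelogram law therefore gives
$$\frac{\|u(x)-u(x')\|_2^2}4\le\frac{\phi(\kappa x)+\phi(\kappa x')}2-\phi\Big(\frac{\kappa(x+x')}2\Big)\le\frac{\|x-x'\|_2}2.$$

Let $J(x)=d^{1/2-1/p}u(x)$. Its coordinates are at most $d^{-1/p}$ in absolute value, so $\|J(x)\|_p\le1$. Moreover,
$$\|J(x)-J(x')\|_p^p\le d^{p/2-1}\Big(\frac2{\sqrt d}\Big)^{p-2}\|u(x)-u(x')\|_2^2\le2^{p-1}\|x-x'\|_2.$$
Thus (a) holds with $r'=(r/2)^p$.

For (b), let $1/p+1/q=1$. Given $w\in B_E$, put $\tilde w=d^{1/p-1/2}w$. Then $\|\tilde w\|_q\le d^{1/p-1/2}d^{1/q-1/2}=1$, and
$$\langle\tilde w,J(x)\rangle=\langle w,Pu(x)\rangle=\kappa\langle w,x\rangle.$$
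Applying (7) with $m=\lfloor d/2\rfloor$ completes part 2.

**The Case $p=\infty$.** The lower bound is part 1. For the upper bound we use the sampling argument of Schapire et al. (1998). Let $\beta=\alpha/60$ and $k=\lceil2\ln(1/\beta)/(\gamma-r)^2\rceil$. Let $V$ be the set of averages of $k$ vectors from $\{0,\pm e_1,\dots,\pm e_d\}$.

The margin is witnessed by some $w^*$ with $\|w^*\|_1\le1$, which is the mean of a distribution on those $2d+1$ vectors. Let $w$ be the average of $k$ independent draws from it. For almost every $(x,y)$, Hoeffding's inequality gives $\Pr[y\langle w,x\rangle\le r]\le\beta$. Since $\|w\|_1\le1$, the halfspace $h_w$ is robustly correct whenever $y\langle w,x\rangle>r$. Hence some $w_0\in V$ has robust risk at most $\beta$.

Run the mechanism of Theorem 5 with $\pi$ uniform on $V$, and apply (6) with $Q$ the point mass at $w_0$. The expected empirical robust risk is at most $\beta+2k\ln(2d+1)/(\varepsilon n)$. This is at most $2\beta$ for some $n=O(\log d)$. Lemma 10(2) and Markov's inequality finish the proof. ∎
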